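\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thrm}{Theorem}
\newtheorem{lmma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gen}{gen}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\bK}{\mathbf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde{\mathcal O}}

\title{\large\textbf{Nearly Tight Generalization Guarantees of Variational Quantum Algorithms with Guiding States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow variational circuit can be trained to predict ground-state properties from guiding states that lie within trace distance $\delta$ of the ground states. Nguyen and Kieferov\'a bounded the generalization error of this algorithm in terms of its tangent kernel. With $M$ samples their bound is never below $1/\sqrt M$, however good the guiding states are, and it diverges as the kernel becomes singular. We determine the worst-case generalization error at every training time $\tau$, with no assumption on the kernel. For light cones of bounded size it is
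\[
\frac{\delta}{\sqrt M}+\min\Big\{\frac{\delta\tau\,e^{\Theta(\delta\tau)}}{M},\ \delta\sqrt{\frac{\tau}{M}},\ \frac1{\sqrt M}\Big\},
\]
up to a factor $\mathcal O(\sqrt{\log M})$. The upper bound does not depend on the number of qubits, and the lower bound holds for one layer of rotations on $\mathcal O(M)$ qubits. For $\tau\le1/\delta$ we also prove an instance-dependent bound, governed by the number of kernel modes that training has fitted. For large samples, the worst-case error jumps by a factor of order $\delta^{-1/2}$ shortly after time $1/\delta$.
\end{abstract}

\section*{Introduction}

Learning from solved instances can replace repeated simulation of a family of Hamiltonians $H(x)$. For gapped families, classical learners do this with provable guarantees \cite{huang,lewis}. Nguyen and Kieferov\'a \cite{NK} proposed a variational quantum algorithm (VQA) that assumes a guiding state in place of a gap. The guiding state is $\delta$-close to the ground state, and a shallow circuit is trained by gradient descent to correct it. For $n$ qubits, $M$ samples and an observable with $K$ local terms, their main theorem states that with probability $1-\gamma$
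\begin{equation}\label{eq:NK}
\gen(\theta(T))\le\tO\Big(\frac{B_2\delta}{\sqrt M}+\sqrt{\frac{\ln(1/\gamma)}M}+\frac n{K^3}\Big(\frac{\ln(M/B_1)}{\lambda_{\min}}\Big)^2\delta^2\Big).
\end{equation}
Here $\lambda_{\min}>0$ is the smallest eigenvalue of the initial tangent kernel $\bK$. The step size $\eta$ and the stopping time $T$ must satisfy $B_1\le\Tr[(I-\eta\bK)^T]\le B_2$.

The untrained circuit already predicts to accuracy $2\delta$. Because of its middle term, \eqref{eq:NK} cannot certify any gain from training unless $M\gtrsim\delta^{-2}$. In the experiments of \cite{NK}, for example, $2\delta=0.005$ while $M^{-1/2}\approx0.11$. The last term of \eqref{eq:NK} does not decrease with $M$ at all.

Other results leave this problem open. For circuits with $P$ trainable gates, Caro et al.\ \cite{caro} proved a bound $\tO(\sqrt{P/M})$. This is vacuous when $\lambda_{\min}>0$, since then $P\ge M$. Non-uniform bounds have been obtained by PAC-Bayesian methods \cite{pacb} and by stability \cite{YXX}. The high-probability stability bound of \cite{YXX}, for stochastic gradient descent with constant steps, also contains $M^{-1/2}$ and grows exponentially in $\eta PT$. Lazy training of local circuits was established in \cite{ABT,GDP,MGPD}, where the trained circuit is compared with its linearization. For classical models, Richards and Kuzborskij \cite{RK} bound the expected squared-loss gap of sufficiently wide two-layer networks, and Kharel et al.\ \cite{kharel} bound the expected gap of nonlinear least squares by an effective dimension. We ask:
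\begin{center}
\textit{How much does a guiding state improve generalization, and for how long does the improvement last?}
\end{center}

We answer with upper and lower bounds that nearly match at all training times. First, we show that the first and third terms of \eqref{eq:NK} can be deleted, together with all hypotheses on the kernel, the step size and the stopping time. Second, we replace the remaining term by the rate in the abstract, which can be smaller by a factor $\delta$, and we refine it using the spectrum of $\bK$ (Theorem~\ref{th:gen}). Third, we construct gapped Hamiltonians and guiding states on which the algorithm attains this rate (Theorem~\ref{th:low}). We also reduce the correction term in the convergence theorem of \cite{NK} by a factor $\delta$ (Theorem~\ref{th:conv}).

Several ideas are borrowed. Uniform convergence in a ball around the population trajectory was used for convex generalized linear models by Amir, Livni and Srebro \cite{ALS}. The near non-expansiveness of a gradient step follows \cite{RK}, and light-cone bounds on derivatives follow \cite{ABT,GDP}. Theorem~\ref{th:conv} is a discrete-time form of a gradient-flow estimate of Boix-Adser\`a and Littwin \cite{BL}. We include it to turn our generalization bounds into bounds on the prediction error. No estimate from \cite{NK} is used.

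\section*{Results}

\subsection*{Variational Quantum Algorithm with Guiding States}

We work in the model of \cite{NK}. The Hamiltonian $H(x)$ has ground state $\rho(x)$, and the guiding state satisfies $\frac12\|\rho_0(x)-\rho(x)\|_1\le\delta$, where $0<\delta\le1$. The observable is $O=\frac1K\sum_{\ell=1}^KO_\ell$ with $\|O_\ell\|\le1$. The label, the model and the residual are
\[
y(x)=\Tr[O\rho(x)],\qquad f_\theta(x)=\Tr[O\,U(\theta)\rho_0(x)U^\dagger(\theta)],\qquad r_\theta=f_\theta-y .
\]
The circuit consists of fixed gates and $P$ Pauli rotations $e^{-i\theta_jG_j/2}$, one for each parameter. We assume $U^\dagger(0)OU(0)=O$, which includes the case $U(0)=I$ used in \cite{NK}.

The sample $\cS$ consists of $M$ independent draws $x_1,\dots,x_M$ from $\cD$, with their labels. The algorithm runs
\[
\theta(t+1)=\theta(t)-\eta\nabla_\theta L_\cS(\theta(t)),\qquad L_\cS(\theta)=\tfrac12\E_\cS[r_\theta^2],
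\]
from $\theta(0)\sim\cN(0,\kappa^2I)$. We write $r_t=r_{\theta(t)}$ and $\|r\|_\cS^2=\E_\cS[r^2]$. The generalization error and the kernel are
\[
\gen(\theta)=\big|\E_\cD|r_\theta|-\E_\cS|r_\theta|\big|,\qquad
\bK_{ij}=\tfrac1M\nabla_\theta f_{\theta(0)}(x_i)\cdot\nabla_\theta f_{\theta(0)}(x_j).
\]

Let $\cN_\ell$ be the set of parameters in the light cone of $O_\ell$. Suppose that $|\cN_\ell|\le s$ and that each parameter lies in at most $\nu K$ of these sets. Define
\[
\Lambda=s\nu,\qquad \chi=s\ln(7s),\qquad \tau=\Lambda\eta T .
\]
We call $\tau$ the \emph{training time}. For the alternating layered ansatz $\mathrm{ALA}(n,m,p,L)$, which has $L$ layers of $m$-qubit blocks with $p$ parameters each, $k$-local terms give $s=\mathcal O(kL^2p)$. If each qubit meets $\mathcal O(K/n)$ terms, then $\nu=\mathcal O(Lm/n)$. In the regime of \cite{NK}, $\chi$ is therefore polylogarithmic in $n$ and $\Lambda=\tO(1/n)$.

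Our upper bounds hold for every fixed initialization with
\begin{equation}\label{eq:init}
\sqrt\Lambda\,\|\theta(0)\|\le\delta .
\end{equation}
By Gaussian concentration, \eqref{eq:init} holds with probability $1-\gamma$ once $\kappa\sqrt\Lambda(\sqrt P+\sqrt{2\ln(1/\gamma)})\le\delta$. In the regime above this allows $\kappa$ of order $\delta$ up to logarithms, whereas \cite{NK} requires $\kappa=\tO(\delta\sqrt\gamma/n)$.

\subsection*{Theoretical Guarantee}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

\begin{thrm}[Convergence]\label{th:conv}
Assume \eqref{eq:init} and $\eta\le1/(3\Lambda)$. For every sample and every $T$,
\[
\|r_T-(I-\eta\bK)^Tr_0\|_\cS\le18\,\delta^2\tau .
\]
In particular, $L_\cS(\theta(T))\le\|(I-\eta\bK)^Tr_0\|_\cS^2+C\delta^4\tau^2$.
\end{thrm}

For $K=\Theta(n)$, the corresponding correction in \cite{NK} is $\tO(\delta^3\tau^2)$. Our main upper bound is the following.

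\begin{thrm}[Generalization]\label{th:gen}
Assume \eqref{eq:init}, let $0<\gamma<1$, and put $g=\ln(12/\gamma)$. Each of the following holds with probability at least $1-\gamma$ over $\cS$.
\begin{enumerate}
\item[(a)] Simultaneously for all $\theta\in\mathbb R^P$, $\ \gen(\theta)\le C\sqrt{(\chi+g)/M}$.
\item[(b)] For given $\eta\le1/(3\Lambda)$ and $T\ge1$,
\begin{equation}\label{eq:main}
\gen(\theta(T))\le C\delta\sqrt{\frac gM}+C\sqrt{\frac{\chi+g}M}\,\min\Big\{\delta\tau e^{9\delta\tau}\sqrt{\frac gM},\ \delta\sqrt\tau,\ 1\Big\}.
\end{equation}
\item[(c)] If in addition $\tau\le1/\delta$, then
\begin{equation}\label{eq:spec}
\gen(\theta(T))\le\tO\Big(\frac\delta{\sqrt M}+\frac{\delta\sqrt{\tau(1+d_T)}}M\Big),\qquad d_T:=M-\Tr[(I-\eta\bK)^T].
\end{equation}
Here $\tO$ hides a fixed power of $\chi+g+\ln(PKM)$.
\end{enumerate}
\end{thrm}

Up to the polylogarithmic factor $\sqrt\chi$, part (a) is the middle term of \eqref{eq:NK} alone. It therefore implies \eqref{eq:NK}, and it applies to every optimizer and stopping rule. Parts (b) and (c) hold for all $T$ at once if $\gamma$ is replaced by $\gamma/(T(T+1))$.

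The quantity $d_T$ counts the kernel modes that have been fitted, whereas $B_2$ in \eqref{eq:NK} bounds the number that have not. Since $\Tr\bK\le\Lambda$ (Lemma~\ref{lm:cone}), we have $d_T\le\min\{\tau,P,M\}$. In particular, the stopping rule of \cite{NK} with $B_2\le M/2$ forces $\tau\ge M/2$.

For $\tau\le1/\delta$, Theorems~\ref{th:conv} and~\ref{th:gen}(b) bound the prediction error:
\begin{equation}\label{eq:risk}
\E_\cD|r_T|\le\|(I-\eta\bK)^Tr_0\|_\cS+\delta\cdot\tO\Big(\delta\tau+\frac1{\sqrt M}+\frac\tau M\Big).
\end{equation}
The first term can be computed before training. The second is much smaller than $\delta$ when $1\le\tau\ll\min\{1/\delta,M\}$. Thus \eqref{eq:risk} can certify an error far below $\delta$ with a sample size that does not grow as $\delta\to0$.

\subsection*{Worst-Case Instances}

\begin{thrm}[Optimality]\label{th:low}
Let $n\ge CM$ be even, $U(\theta)=\bigotimes_{j=1}^ne^{-i\theta_jY_j/2}$ and $O=\frac1n\sum_jZ_j$, so that $s=1$ and $\Lambda=1/n$. Let $0<\delta\le1$, $0<\eta\le n/3$, $T\ge1$ and $\kappa\le c\delta/\sqrt M$. There are $1$-local Hamiltonians with unique ground states and gap $2$, guiding states within trace distance $\delta$, and a distribution $\cD$, such that with probability at least $1/6$
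\begin{equation}\label{eq:low}
\gen(\theta(T))\ge c\Bigg(\frac\delta{\sqrt M}+\min\Big\{\frac{\delta\tau e^{\delta\tau/64}}M,\ \delta\sqrt{\frac{\tau}{M\ln(e+M/\tau)}},\ \frac1{\sqrt M}\Big\}\Bigg).
\end{equation}
\end{thrm}

This circuit is an $\mathrm{ALA}(n,2,2,1)$; appending a controlled-$Z$ entangler to each block does not change $f_\theta$. Up to a constant, the condition $n\ge CM$ is already forced by the hypothesis $\lambda_{\min}>0$ of \eqref{eq:NK}.

For $M\ge2$, put $\tau_*=\min\{M,\,64\delta^{-1}\ln M\}$. For bounded $s$ and constant $\gamma$, Theorems~\ref{th:gen} and~\ref{th:low} give the following picture.
\begin{center}
\begin{tabular}{lll}
\toprule
Training time & Worst-case error & Bounds agree up to\\
\midrule
$\tau\le\min\{\sqrt M,1/\delta\}$ & $\delta/\sqrt M$ & a constant\\
$\sqrt M\le\tau\le\min\{M,1/\delta\}$ & $\delta\tau/M$ & a constant\\
$\tau_*\le\tau\le\delta^{-2}$ & $\delta\sqrt{\tau/M}$ & $\mathcal O(\sqrt{\ln(e+M/\tau)})$\\
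$\tau\ge\max\{\tau_*,\delta^{-2}\}$ & $1/\sqrt M$ & $\mathcal O(\sqrt{\ln(e+M/\tau)})$\\
\bottomrule
\end{tabular}
\end{center}
If $M\ge\delta^{-2}$, the worst-case error is of order $\delta/\sqrt M$ at time $1/\delta$. At time $64\delta^{-1}\ln M$ it is at least $c\sqrt{\delta/M}$.

\section*{Discussion}

A guiding state helps in two ways. It limits the sampling noise in the gradient to order $\delta/\sqrt M$, and it limits the negative curvature of the loss to order $\delta$. The second effect keeps the noise from being amplified exponentially until time $1/\delta$. Theorem~\ref{th:low} shows that amplification can then occur, even without interactions. At much later times the worst-case error no longer depends on $\delta$, and only locality holds it at $1/\sqrt M$.

The bounds still differ in the constant in the exponent and by the logarithm shown in the table. We do not claim that the dependence on $s$ is optimal, or that \eqref{eq:spec} is optimal for every value of $d_T$. Our worst-case guiding states are mixed, as the model permits, and pure ones might behave better. Parts (b) and (c) of Theorem~\ref{th:gen} use steps $\eta\le1/(3\Lambda)$, which is $n$ up to logarithms but can be less than the $1/\lambda_{\max}(\bK)$ allowed in \cite{NK}. Part (a) has no such restriction. As in \cite{NK}, gradients are exact.

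\section*{Methods}

\subsection*{Notations}

We use the coordinates $w=\sqrt\Lambda\,\theta$, and $\nabla$ denotes $\nabla_w$. The algorithm becomes $w_{t+1}=w_t-\alpha\nabla L_\cS(w_t)$, with $\alpha=\Lambda\eta\le1/3$ and $\tau=\alpha T$. The \emph{population trajectory} $\bar w_t$ is gradient descent on $L_\cD=\frac12\E_\cD[r_w^2]$ with the same start and step. It does not depend on $\cS$, and its residuals are denoted $\bar r_t$. Put
\[
\varepsilon=3\delta,\qquad R=\varepsilon\sqrt\tau .
\]
The Jacobian $J_wv=(\nabla f_w(x_i)\cdot v)_{i\le M}$ maps into the space with norm $\|\cdot\|_\cS$. Its adjoint is $J_w^*r=\E_\cS[r\nabla f_w]$. We write $J_0=J_{w_0}$ and $A=\alpha J_0J_0^*=\eta\bK$. Sums over $t$ run over $0\le t<T$, and $\sigma_i$ are independent uniform signs.

\subsection*{Concentration Inequalities}

We use three standard facts.
\begin{enumerate}
\item[(F1)] \cite[Lemma 2]{SZ} Let $X(x)$ take values in a Hilbert space, with $\|X\|\le b$ and $\E_\cD\|X\|^2\le v^2$. With probability $1-2e^{-g}$, $\|\E_\cS X-\E_\cD X\|\le v\sqrt{2g/M}+2bg/M$.
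\item[(F2)] (Talagrand's inequality \cite[Theorem 2.1]{BBM} with contraction \cite[Theorem 4.12]{LT}.) Fix a function $r$ and a separable class of functions $h$ with $|h|\le b$ and $\E_\cD h^2\le v^2$. With probability $1-2e^{-g}$,
\[
\sup_h\big|(\E_\cD-\E_\cS)(|r+h|-|r|)\big|\le C\Big(\E\sup_h\Big|\frac1M\sum_i\sigma_ih(x_i)\Big|+v\sqrt{\frac gM}+\frac{bg}M\Big).
\]
\item[(F3)] \cite[Theorem 1.4]{tropp} Let $X(x)$ be a centered symmetric $P\times P$ matrix, with $\|X\|\le b$ and $\|\E_\cD X^2\|\le v^2$. Then $\Pr(\|\E_\cS X\|\ge u)\le2P\exp(-Mu^2/(2v^2+2bu/3))$.
\end{enumerate}

\subsection*{Proofs of Convergence and Generalization}

Supplementary Note 1 shows that a ball of radius $\varrho$ has Rademacher complexity $\mathcal O(\min\{\varrho,1\}\sqrt{\chi/M})$. This involves no linearization and is valid at every radius. Note 2 proves Theorem~\ref{th:conv}. In Note 3, the three entries of the minimum in \eqref{eq:main} come from a small ball around $\bar w_T$, the ball of radius $R$ around $w_0$, and the whole space. Note 4 replaces the ball by an ellipsoid and obtains \eqref{eq:spec}. Note 5 proves Theorem~\ref{th:low}.

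\begin{thebibliography}{99}\small
\bibitem{huang} H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill. Provably efficient machine learning for quantum many-body problems. \emph{Science} 377, eabk3333 (2022).
\bibitem{lewis} L. Lewis et al. Improved machine learning algorithm for predicting ground state properties. arXiv:2301.13169.
\bibitem{NK} T. Nguyen and M. Kieferov\'a. Theoretical guarantees of variational quantum algorithm with guiding states. arXiv:2510.06764.
\bibitem{caro} M. C. Caro et al. Generalization in quantum machine learning from few training data. \emph{Nat. Commun.} 13, 4919 (2022).
\bibitem{pacb} P. Rodriguez-Grasa et al. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964.
\bibitem{YXX} J. Yang, W. Xie and X. Xu. Stability and generalization of quantum neural networks. arXiv:2501.12737.
\bibitem{ABT} E. Abedi, S. Beigi and L. Taghavi. Quantum lazy training. \emph{Quantum} 7, 989 (2023).
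\bibitem{GDP} F. Girardi and G. De Palma. Trained quantum neural networks are Gaussian processes. arXiv:2402.08726.
\bibitem{MGPD} A. Melchor Hernandez, F. Girardi, D. Pastorello and G. De Palma. Quantitative convergence of trained quantum neural networks to a Gaussian process. arXiv:2412.03182.
\bibitem{RK} D. Richards and I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. arXiv:2107.12723.
\bibitem{kharel} A. Kharel, I. Kuzborskij, P. Rebeschini and Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799.
\bibitem{ALS} I. Amir, R. Livni and N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.
\bibitem{BL} E. Boix-Adser\`a and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
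\bibitem{SZ} S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.} 26, 153--172 (2007).
\bibitem{BBM} P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33, 1497--1537 (2005).
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces} (Springer, 1991).
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434 (2012).
\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. (Cambridge, 1985).
\bibitem{CDV} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368 (2007).
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability} (Cambridge, 2018).
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML} (2019).
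\end{thebibliography}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\textbf{Supplementary Information}\end{center}

\section*{Supplementary Note 1: Consequences of Locality}

\begin{lmma}\label{lm:cone}
Let $F=\frac1K\sum_\ell F_\ell$, where $F_\ell$ depends only on $(\theta_j)_{j\in\cN_\ell}$ and is a real trigonometric polynomial of degree at most one in each variable. Put $V_\ell=\sup|F_\ell|$ and $\bar V^2=\frac1K\sum_\ell V_\ell^2$. Then
\[
|F|\le\bar V,\qquad\|\nabla F\|\le\bar V,\qquad\|\nabla^2F\|\le\max_\ell V_\ell .
\]
In particular, $|f_w(x)|$, $\|\nabla f_w(x)\|$ and $\|\nabla^2f_w(x)\|$ are at most $1$.
\end{lmma}
\begin{proof}
The first bound is Cauchy--Schwarz. The derivative $\partial_{\theta_j}F_\ell$ is half the difference of the values of $F_\ell$ at $\theta_j\pm\pi/2$. Hence all partial derivatives of $F_\ell$ in $\theta$, of any order, are bounded by $V_\ell$. By Cauchy--Schwarz,
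\[
\sum_j(\partial_{\theta_j}F)^2\le\sum_j\frac\nu K\sum_{\ell:\,j\in\cN_\ell}V_\ell^2\le\Lambda\bar V^2 .
\]
Each row of the symmetric matrix $\nabla^2_\theta F$ has absolute sum at most $\nu s\max_\ell V_\ell$. Rescaling to $w$ gives the claims. The model $f_\theta(x)$ has this form with $V_\ell\le1$.
\end{proof}

It follows that $\|J_w\|\le1$ and $\|J_w-J_{w'}\|\le\|w-w'\|$. At $\theta=0$ the residual is at most $2\delta$, so \eqref{eq:init} gives $|r_0(x)|\le\varepsilon$ for all $x$.

Since $|r_w|\le2$, the Hessians of $L_\cS$ and $L_\cD$ have norm at most $3$. As $\alpha\le1/3$,
\begin{equation}\label{eq:descent}
\|r_{t+1}\|_\cS^2\le\|r_t\|_\cS^2-\alpha\|\nabla L_\cS(w_t)\|^2,
\end{equation}
and likewise for the population trajectory. Summing and using Cauchy--Schwarz gives, for $t\le T$,
\begin{equation}\label{eq:path}
\|r_t\|_\cS\le\varepsilon,\qquad\sum_{k<T}\|w_{k+1}-w_k\|\le R,\qquad\E_\cD\bar r_t^2\le\varepsilon^2,\qquad\|\bar w_t-w_0\|\le R .
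\end{equation}

\begin{lmma}\label{lm:ball}
Let $F=\frac1M\sum_i\sigma_if_w(x_i)$, decomposed according to the terms $O_\ell$. Then
\begin{equation}\label{eq:V}
\E\bar V^2\le C\chi/M,\qquad\E\max_\ell V_\ell^2\le C(\chi+\ln K)/M .
\end{equation}
If $g\le M$, and the point $w^\circ$ and radius $\varrho\in(0,\infty]$ do not depend on $\cS$, then with probability $1-2e^{-g}$
\begin{equation}\label{eq:ball}
\sup_{\|w-w^\circ\|\le\varrho}\gen(w)\le\gen(w^\circ)+C\min\{\varrho,1\}\sqrt{(\chi+g)/M}.
\end{equation}
\end{lmma}
\begin{proof}
We apply the Salem--Zygmund grid argument \cite{kahane} in each light cone. Give each variable in $\cN_\ell$ a grid of $7s$ equally spaced angles. Every point of the torus is within $\ell_1$-distance $\pi/7<1/2$ of the product grid. The partial derivatives of $F_\ell$ are at most $V_\ell$, so $V_\ell\le2\max_{\rm grid}|F_\ell|$. Hoeffding's inequality now gives $\Pr(V_\ell>u)\le2e^{\chi-Mu^2/8}$. Integrating this tail, with a union bound over $\ell$ for the maximum, proves \eqref{eq:V}.

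On the ball, Lemma~\ref{lm:cone} gives $|F(w)-F(w^\circ)|\le\min\{\varrho,2\}\bar V$ and $|f_w-f_{w^\circ}|\le\min\{\varrho,2\}$. Apply (F2) with $r=r_{w^\circ}$ and $h=f_w-f_{w^\circ}$.
\end{proof}

\section*{Supplementary Note 2: Proof of Theorem~\ref{th:conv}}

For any vectors $\zeta_t\in\mathbb R^P$,
\begin{equation}\label{eq:smooth}
\Big\|\sum_t\alpha(I-A)^{T-1-t}J_0\zeta_t\Big\|_\cS\le\Big(\sum_t\alpha\|\zeta_t\|^2\Big)^{1/2}.
\end{equation}
Indeed, let $\mathcal T$ map $(\sqrt\alpha\zeta_t)_t$ to the sum on the left. Then $\mathcal T\mathcal T^*=\sum_{k<T}A(I-A)^{2k}\preceq I$, because $0\preceq A\preceq I$.

All iterates lie within $R$ of $w_0$. Hence $r_{t+1}-r_t=J_0(w_{t+1}-w_t)+e_t$ with $\|e_t\|_\cS\le R\|w_{t+1}-w_t\|$. Substituting $w_{t+1}-w_t=-\alpha J_{w_t}^*r_t$ gives
\[
r_{t+1}=(I-A)r_t+e_t-\alpha J_0\zeta_t,\qquad\zeta_t=(J_{w_t}-J_0)^*r_t,\qquad\|\zeta_t\|\le R\varepsilon .
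\]
Unroll this recursion. By \eqref{eq:path} and \eqref{eq:smooth}, $\|r_T-(I-A)^Tr_0\|_\cS\le R^2+R\varepsilon\sqrt\tau=18\delta^2\tau$. \qed

\section*{Supplementary Note 3: Proof of Theorem~\ref{th:gen}(a) and (b)}

Put $\Delta_t=w_t-\bar w_t$, $q_t=r_t-\bar r_t$ and $\xi_t=\nabla L_\cS(\bar w_t)-\nabla L_\cD(\bar w_t)$.

\begin{lmma}\label{lm:track}
Suppose $g\le M$ and $\tau g\le M$. Let $\varrho=6\varepsilon\tau e^{3\varepsilon\tau}\sqrt{g/M}$. With probability $1-6e^{-g}$,
\begin{gather*}
\gen(\bar w_T)\le6\varepsilon\sqrt{g/M},\qquad\max_{t\le T}\|\Delta_t\|\le\varrho,\\
\sum_t\alpha\|\xi_t\|^2\le\varrho^2/\tau,\qquad\sum_t\alpha\|q_t\|_\cS^2\le(2+6\varepsilon\tau)\varrho^2 .
\end{gather*}
\end{lmma}
\begin{proof}
By \eqref{eq:path}, $\E_\cD\bar r_t^2\le\varepsilon^2$ and $|\bar r_t|\le\varepsilon+R\le b:=2\varepsilon\sqrt{M/g}$. Apply (F1) to the three variables
\[
|\bar r_T|,\qquad T^{-1/2}(\bar r_t\nabla f_{\bar w_t})_{t<T}\in\mathbb R^{PT},\qquad\frac1T\sum_t\bar r_t^2 .
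\]
The first two are bounded by $b$ and have second moment at most $\varepsilon^2$. The third is bounded by $b^2$, has mean at most $\varepsilon^2$, and has second moment at most $b^2\varepsilon^2$. We obtain the bound on $\gen(\bar w_T)$, together with
\begin{equation}\label{eq:noise}
\sum_t\alpha\|\xi_t\|^2\le36\varepsilon^2\tau g/M\le\varrho^2/\tau,\qquad\sum_t\alpha\|\bar r_t\|_\cS^2\le12\varepsilon^2\tau .
\end{equation}

We have $\Delta_{t+1}=\Delta_t-\alpha\Gamma_t-\alpha\xi_t$, where
\begin{equation}\label{eq:Gamma}
\Gamma_t=J_{w_t}^*r_t-J_{\bar w_t}^*\bar r_t=J_{\bar w_t}^*q_t+(J_{w_t}-J_{\bar w_t})^*r_t .
\end{equation}
By Taylor's theorem, $J_{w_t}\Delta_t$ and $J_{\bar w_t}\Delta_t$ both differ pointwise from $q_t$ by at most $\|\Delta_t\|^2/2$. The two expressions in \eqref{eq:Gamma} therefore give
\[
\Gamma_t\cdot\Delta_t\ge\|q_t\|_\cS^2-\tfrac12(\|r_t\|_\cS+\|\bar r_t\|_\cS)\|\Delta_t\|^2,\qquad\|\Gamma_t\|\le\|q_t\|_\cS+\|r_t\|_\cS\|\Delta_t\| .
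\]
Expand $\|\Delta_t-\alpha\Gamma_t\|^2$ and use $\alpha\le1/3$ and $\|r_t\|_\cS\le2$:
\begin{equation}\label{eq:step}
\|\Delta_{t+1}+\alpha\xi_t\|^2\le(1+\alpha k_t)\|\Delta_t\|^2-\alpha\|q_t\|_\cS^2,\qquad k_t=\tfrac73\|r_t\|_\cS+\|\bar r_t\|_\cS .
\end{equation}
By \eqref{eq:path}, \eqref{eq:noise} and Cauchy--Schwarz,
\[
\sum_t\alpha k_t\le(\tfrac73+\sqrt{12})\varepsilon\tau\le6\varepsilon\tau,\qquad\sum_t\alpha\|\xi_t\|\le6\varepsilon\tau\sqrt{g/M}.
\]
Since $\Delta_0=0$ and $\|\Delta_{t+1}\|\le e^{\alpha k_t/2}\|\Delta_t\|+\alpha\|\xi_t\|$, we get $\|\Delta_t\|\le\varrho$. Finally, the left side of \eqref{eq:step} is at least $\|\Delta_{t+1}\|^2-2\alpha\varrho\|\xi_t\|$. Summing over $t$ gives the bound on $q_t$.
\end{proof}

\begin{proof}[Proof of (a) and (b)]
Suppose $g\le M$. By (F1), $\gen(w_0)\le4\varepsilon\sqrt{g/M}$ with probability $1-2e^{-g}$. Then \eqref{eq:ball} with center $w_0$ and infinite radius gives (a). It also gives \eqref{eq:main} when the third entry of the minimum is the smallest. When the second entry is the smallest, use radius $R$ and \eqref{eq:path}. When the first is the smallest, comparison with the second gives $\tau g\le M$. Then use Lemma~\ref{lm:track}, and \eqref{eq:ball} with center $\bar w_T$ and radius $\varrho$. Which case applies does not depend on $\cS$.

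Suppose $g>M$. Then (a) follows from $\gen\le2$. Also $\gen(w_T)\le\sup|r_T|\le\min\{2,\varepsilon+R\}$. This implies \eqref{eq:main}, because the first entry can now be the smallest only if $\tau<1$, and then $R\le\varepsilon$.
\end{proof}

\section*{Supplementary Note 4: Proof of Theorem~\ref{th:gen}(c)}

Here $\lesssim$ hides a deterministic factor of the size allowed in \eqref{eq:spec}. Since $\varepsilon\tau\le3$, we have $R\le3/\sqrt\tau$ and $R^2\le3\varepsilon$. If $g>M$, the bound $\gen(w_T)\le\varepsilon+R$ suffices, so assume $g\le M$.

\paragraph{Step 1: localization.} We find a point $w^\circ$, independent of $\cS$ and within $R$ of $w_0$, such that with probability $1-6e^{-g}$
\begin{equation}\label{eq:loc}
\gen(w^\circ)\lesssim\frac\varepsilon{\sqrt M},\qquad\|w_T-w^\circ\|\lesssim\varepsilon\min\Big\{\sqrt\tau,\frac\tau{\sqrt M}\Big\},\qquad\|J_0(w_T-w^\circ)\|_\cS\lesssim\varepsilon\sqrt{\frac\tau M}.
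\end{equation}
If $\tau g>M$, take $w^\circ=w_0$. Then $1\lesssim\sqrt{\tau/M}$, and \eqref{eq:loc} follows from (F1), \eqref{eq:path} and $\|J_0(w_T-w_0)\|_\cS\le2\varepsilon+R^2/2$.

If $\tau g\le M$, take $w^\circ=\bar w_T$. Lemma~\ref{lm:track} gives the first two bounds. For the third, write $q_t=J_0\Delta_t+e_t$. The segment from $w_t$ to $\bar w_t$ lies within $R$ of $w_0$, so $\|e_t\|_\cS\le R\varrho$. By \eqref{eq:Gamma},
\begin{gather*}
J_0\Delta_{t+1}=(I-A)J_0\Delta_t-Ae_t-\alpha J_0\zeta_t,\\
\zeta_t=(J_{\bar w_t}-J_0)^*q_t+(J_{w_t}-J_{\bar w_t})^*r_t+\xi_t .
\end{gather*}
Lemma~\ref{lm:track} gives $(\sum_t\alpha\|\zeta_t\|^2)^{1/2}\le\sqrt{20}R\varrho+R\varrho+\varrho/\sqrt\tau\le C\varrho/\sqrt\tau$. Also
\[
\sum_{k<T}\|A(I-A)^k\|\le\sum_{k<T}\min\Big\{\alpha,\frac1{k+1}\Big\}\le2\ln(1+\tau).
\]
Unrolling and using \eqref{eq:smooth}, we get $\|J_0\Delta_T\|_\cS\le2R\varrho\ln(1+\tau)+C\varrho/\sqrt\tau$. Since $\tau\le M$, this proves \eqref{eq:loc}.

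\paragraph{Step 2: a fixed ellipsoid.} This step uses the effective dimension of kernel regression \cite{CDV}. Let $\phi=\nabla f_{w_0}$, $\Sigma=\E_\cD\phi\phi^\top$ and $\hat\Sigma=\E_\cS\phi\phi^\top=J_0^*J_0$. Put
\[
\lambda=\frac1\tau+\frac{10(g+\ln P)}M,\qquad B=\Sigma+\lambda I,\qquad\hat B=\hat\Sigma+\lambda I .
\]
Apply (F3) to $B^{-1/2}(\phi\phi^\top-\Sigma)B^{-1/2}$ with $b=v^2=1/\lambda$ and $u=1/2$. With probability $1-2e^{-g}$ we get $\frac12B\preceq\hat B\preceq\frac32B$. Together with \eqref{eq:loc}, this places $w_T$ in
\[
\mathcal E=\{w:\ \|w-w_0\|\le R,\ \|B^{1/2}(w-w^\circ)\|\le\varsigma\}
\]
for a deterministic $\varsigma\lesssim\varepsilon\sqrt{\tau/M}$. The set $\mathcal E$ does not depend on $\cS$.

Let $\psi=\phi^\top B^{-1}\phi\in[0,1/\lambda]$ and $N=\E_\cD\psi$. Apply (F1) with $v^2=N/\lambda$ and use $\lambda M\ge g$. With probability $1-2e^{-g}$ we get $N\le\E_\cS\psi+\sqrt{2N}+2$, hence $N\le2\E_\cS\psi+6$. If $\mu_j$ are the eigenvalues of $\hat\Sigma$, then
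\[
\E_\cS\psi\le\tfrac32\Tr(\hat\Sigma\hat B^{-1})\le\tfrac32\sum_j\min\{1,\tau\mu_j\}\le3\sum_j\big(1-(1-\alpha\mu_j)^T\big)=3d_T .
\]
Thus $N\le6(1+d_T)$.

\paragraph{Step 3: uniform convergence.} Let $F$ be as in Lemma~\ref{lm:ball}. For $w\in\mathcal E$, expand $F(w)$ and $F(w^\circ)$ around $w_0$. Lemma~\ref{lm:cone} gives
\[
|F(w)-F(w^\circ)|\le\varsigma\|B^{-1/2}\nabla F(w_0)\|+R^2\max_\ell V_\ell .
\]
By \eqref{eq:V}, the right side has expectation at most $\varsigma\sqrt{N/M}+CR^2\sqrt{(\chi+\ln K)/M}$. The same expansion shows that $h=f_w-f_{w^\circ}$ satisfies $(\E_\cD h^2)^{1/2}\le\varsigma+R^2$. Also $|h|\le2R$. By (F2),
\[
\gen(w_T)\lesssim\gen(w^\circ)+\varsigma\sqrt{\frac{1+N}M}+\frac{R^2}{\sqrt M}+\frac RM\lesssim\frac\varepsilon{\sqrt M}+\frac{\varepsilon\sqrt{\tau(1+d_T)}}M .
\]
The total failure probability is at most $12e^{-g}=\gamma$. \qed

\section*{Supplementary Note 5: Proof of Theorem~\ref{th:low}}

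In this note $\langle u,v\rangle=\frac1n\sum_ju_jv_j$, $|v|_p=(\frac1n\sum_j|v_j|^p)^{1/p}$ and $|v|=|v|_2$. Thus $|\theta|=\|w\|$. Functions and products of vectors act coordinatewise, and $\theta_t=\theta(t)$.

\paragraph{The Hamiltonians.} Fix $h\in[0,\frac14]$. The inputs are pairs $x=(v,b)\in[-\frac12,\frac12]^n\times[0,\frac\delta4]$. Put
\[
H(x)=-\sum_j\Big(-v_jX_j+\sqrt{1-v_j^2-(h-b)^2}\;Y_j+(h-b)Z_j\Big).
\]
This family is smooth in $x$ and has gap $2$. Its unique ground state $\rho(x)$ is a product state, and $y(x)=h-b$.

Let $\rho'(x)$ be the product state with Bloch vectors $(-v_j,0,h-b+b/\delta)$, which lie in the unit ball. The guiding state $\rho_0=(1-\delta)\rho+\delta\rho'$ is within trace distance $\delta$ of $\rho$. It satisfies $\Tr[X_j\rho_0]=-v_j$ and $\Tr[Z_j\rho_0]=h$. Since $U^\dagger Z_jU=Z_j\cos\theta_j-X_j\sin\theta_j$,
\begin{equation}\label{eq:model}
r_\theta(x)=b+\langle v,\sin\theta\rangle-h\langle\one,1-\cos\theta\rangle,\qquad
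\theta_{t+1}=\theta_t-\alpha\E_\cS[r_t\,(v\cos\theta_t-h\sin\theta_t)].
\end{equation}
It remains to choose $h$ and $\cD$. It suffices to attain each of the two summands in \eqref{eq:low} separately.

\begin{lmma}\label{lm:signs}
There is an absolute constant $C_0\ge1$ with the following property. Let $u_1,\dots,u_M$ be independent and uniform in $\{\pm1\}^n$, with $n\ge CM$, and let $\bar u=\frac1M\sum_iu_i$. With probability at least $0.95$, we have $|\bar u|_4\le C_0/\sqrt M$, and every $z=c_0\one+\sum_ic_iu_i$ satisfies
\begin{equation}\label{eq:kashin}
\tfrac12\|\mathbf c\|\le|z|_1\le|z|\le C_0\|\mathbf c\|,\qquad\mathbf c=(c_0,\dots,c_M).
\end{equation}
\end{lmma}
\begin{proof}
The first claim follows from $\E|\bar u|_4^4\le3/M^2$ and Markov's inequality. For $M\le n$, an $n\times M$ matrix of independent signs has norm at most $C\sqrt n$ with probability $0.99$ \cite[Theorem 4.4.5]{ver}. This gives the upper bound in \eqref{eq:kashin}. Khintchine's inequality gives $\E|z|_1\ge\|\mathbf c\|/\sqrt3$. Symmetrization and contraction over the $n$ independent coordinates give
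\[
\E\sup_{\|\mathbf c\|=1}\big||z|_1-\E|z|_1\big|\le4\sqrt{(M+1)/n}.
\]
Markov's inequality gives the lower bound once $n/M$ is large enough.
\end{proof}

In Instances 2 and 3 we work on this event and on the event $|\theta_0|\le10\kappa$, which has probability at least $0.99$. By choosing the constant in the hypothesis on $\kappa$, we can make $|\theta_0|\sqrt M/\delta$ smaller than any prescribed absolute constant. Set $C_1=10^4$.

\subsection*{Instance 1: sampling error}

Take $h=0$ and $v=0$, and let $b$ be uniform on $\{0,\delta/4\}$. Then $r_\theta=b$ for every $\theta$, so $\gen$ is distributed as $\frac\delta8|\frac1M\sum_i\sigma_i|$. By the Paley--Zygmund inequality, it is at least $\delta/(16\sqrt M)$ with probability at least $3/16$. This gives the first summand of \eqref{eq:low}. It also proves the theorem for $\tau<1$, when the second summand is at most $C\delta/M$.

\subsection*{Instance 2: amplified sampling noise, for $1\le\tau\le C_1M$}

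Take $v=au$, with $u$ uniform in $\{\pm1\}^n$, and the fixed value $b=\min\{\delta/4,\sqrt M/\tau\}$. Here $a\in(0,\frac12]$ is a small absolute constant, chosen last. The constants $C$ and $c$ below do not depend on $a$.

\paragraph{Choice of $h$.} Let $\omega=1+\alpha hb$ and $\mathsf L=\ln(e+M/\tau)$. The size of $\theta_T$ will be comparable to
\begin{equation}\label{eq:W}
W(h):=\frac{\alpha ab}{\sqrt M}\sum_{k<T}\omega^k\ \ge\ \frac{ab\tau}{\sqrt M}\,\omega^{(T-1)/2}\ \ge\ \frac{ab\tau}{2\sqrt M}\,e^{hb\tau/4}.
\end{equation}
The first inequality is AM--GM, and the second uses $1\le\omega\le2$. Since $\tau\le C_1M$, there is an absolute constant $C_2$ with $\tau\mathsf L/M\le C_2^2$. Hence
\[
W(0)=ab\tau/\sqrt M\le W_*:=a\min\{1,\ C_2b\sqrt{\tau/\mathsf L}\}.
\]
By continuity, choose $h\in[0,\frac14]$ with $W(h)=W:=\min\{W(\frac14),W_*\}$. Then
\begin{equation}\label{eq:Wlow}
W\ge ca\min\{\delta\tau e^{\delta\tau/64}/\sqrt M,\ \delta\sqrt{\tau/\mathsf L},\ 1\}.
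\end{equation}
For $b=\delta/4$ this follows from \eqref{eq:W}; otherwise $W\ge W(0)=a$. Comparing \eqref{eq:W} with $W\le C_2ab\sqrt\tau$ gives $hb\tau\le C\mathsf L$. Together with $W\le W_*$, this yields
\begin{equation}\label{eq:small}
W\le a,\qquad hW^2\le Ca^2b,\qquad W\le Cab\sqrt M .
\end{equation}
Bernoulli's inequality $\omega^T\ge1+hb\tau$ and the bound $b\tau\ge\delta/4$ give
\[
W\omega^{-T}\ge\frac a{\sqrt M}\cdot\frac{b\tau}{1+hb\tau}\ge\frac{a\delta}{5\sqrt M}.
\]
We may therefore assume $\omega^T|\theta_0|\le aW$.

\paragraph{The dynamics.} Let $Q=\frac1{Mn}\sum_iu_iu_i^\top$. Lemma~\ref{lm:signs} gives
\[
\tfrac12\le\sqrt M|\bar u|\le\sqrt M|\bar u|_4\le C_0,\qquad\|Q\|\le C_0^2/M .
\]
For real $z$ we have $|z-\sin z|\le|z|^{3/2}$ and $1-\cos z\le|z|$. H\"older's inequality then gives
\begin{equation}\label{eq:holder}
|\langle\bar u,\theta-\sin\theta\rangle|\le C|\theta|^{3/2}/\sqrt M,\qquad\langle\bar u^2,1-\cos\theta\rangle\le C|\theta|/M .
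\end{equation}
The mean residuals under $\cD$ and $\cS$ are
\[
\mu_t=b-h\langle\one,1-\cos\theta_t\rangle\le b,\qquad\hat\mu_t=\mu_t+a\langle\bar u,\sin\theta_t\rangle .
\]
The update \eqref{eq:model} reads
\begin{equation}\label{eq:dyn}
\theta_{t+1}=\theta_t+\alpha\big[h\hat\mu_t\sin\theta_t-a\mu_t\,\bar u\cos\theta_t-a^2\cos\theta_t\,(Q\sin\theta_t)\big].
\end{equation}

Put $W_t=W\omega^{t-T}$ and $\Pi_t=-\langle\bar u,\theta_t\rangle$. We show by induction that $|\theta_t|\le2C_0W_t$ for all $t\le T$. This holds for $t=0$. If it holds at time $t$, then \eqref{eq:small} gives
\begin{equation}\label{eq:mu}
|\mu_t-b|+|\hat\mu_t-b|\le C\big(hW_t^2+aW_t/\sqrt M\big)\le Ca^2b\,W_t/W .
\end{equation}
In particular $\mu_t,\hat\mu_t\in[b/2,2b]$ for small $a$. Define
\[
E_t=\sqrt a\,\Big(hbW_t\sqrt{W_t/W}+\frac{ab}{\sqrt M}+\frac{W_t}M\Big).
\]
Taking norms in \eqref{eq:dyn} and using \eqref{eq:mu} gives
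\begin{equation}\label{eq:up}
|\theta_{t+1}|\le\omega|\theta_t|+\alpha ab|\bar u|+C\alpha E_t .
\end{equation}
By \eqref{eq:holder} and \eqref{eq:mu}, the inner products of $-\bar u$ with the three bracketed terms of \eqref{eq:dyn} are, respectively, at least
\[
hb\Pi_t-\frac{Chb}{\sqrt M}\Big(\frac{a^2W_t^2}W+W_t^{3/2}\Big),\qquad ab|\bar u|^2-\frac{Cab(a^2+W_t)}M,\qquad-\frac{Ca^2W_t}{M^{3/2}} .
\]
Since $W_t\le W\le a$, it follows that
\begin{equation}\label{eq:down}
\Pi_{t+1}\ge\omega\Pi_t+\alpha ab|\bar u|^2-C\alpha E_t/\sqrt M .
\end{equation}

We have $\omega^{T-1-t}W_t\le W$ and $\alpha hb\sum_t\omega^{(t-T)/2}\le\sqrt\omega+1\le3$. With the definition of $W$ and $\tau\le C_1M$, this gives
\[
\sum_t\alpha\omega^{T-1-t}E_t\le(3+1+C_1)\sqrt a\,W .
\]
Unrolling \eqref{eq:up} up to time $t+1$ now gives
\[
\omega^{T-t-1}|\theta_{t+1}|\le(a+C_0+C\sqrt a)W\le2C_0W
\]
for small $a$, which closes the induction. Unrolling \eqref{eq:down} gives $\Pi_T\ge(\frac14-C\sqrt a)W/\sqrt M$. By \eqref{eq:holder}, the same bound holds for $-\langle\bar u,\sin\theta_T\rangle$, with a larger $C$.

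\paragraph{The error.} Jensen's inequality gives $\E_\cD|r_T|\ge\mu_T$. The inequality $|r|\le(\mu_T^2+r^2)/(2\mu_T)$ gives
\[
\E_\cS|r_T|\le\mu_T+a\langle\bar u,\sin\theta_T\rangle+\frac{a^2\langle\sin\theta_T,Q\sin\theta_T\rangle}{2\mu_T}.
\]
By \eqref{eq:small}, the last term is at most $Ca^2W^2/(Mb)\le Ca^3W/\sqrt M$. For small $a$ we conclude that $\gen(\theta_T)\ge aW/(8\sqrt M)$, with probability at least $0.94$. By \eqref{eq:Wlow}, this gives the second summand of \eqref{eq:low}.

\subsection*{Instance 3: memorization, for $\tau>C_1M$}

Take $h=0$ and put
\[
\tau'=\min\{\tau,\max\{C_1M,\delta^{-2}\}\},\qquad\beta=\frac{25}{\sqrt{\tau'}},\qquad b=\min\Big\{\frac\delta4,\frac\beta{150C_0}\Big\}.
\]
Then $\delta/(4\sqrt M)\le\beta\le1/(4\sqrt M)$. Hence $b\ge c\delta/\sqrt M$, and we may assume $|\theta_0|\le b$.

With probability $\frac12$ the input is $x_*=(-\beta\one,b)$. Otherwise it is $(\frac14(u+\one/\sqrt M),0)$, with $u$ uniform in $\{\pm1\}^n$. Fitting $x_*$ shifts the predictions at all other inputs, and training cancels this shift only on the sample.

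Generate the sample from $u_1,\dots,u_M$ and independent fair coins. With probability at least $\frac12-0.06>\frac16$, the two events above hold and $x_*$ makes up a fraction $p_*\ge\frac12$ of the sample.

\paragraph{A lower bound on the gradient.} By \eqref{eq:model}, $\theta_{t+1}=\theta_t-\alpha\mathcal G_t$, where $\mathcal G_t=z\cos\theta_t$ and $z=c_0\one+\sum_ic_iu_i$. Here $c_i=0$ if $x_i=x_*$, and otherwise $c_i=r_t(x_i)/(4M)$. The remaining coefficient is
\[
c_0=\frac1{\sqrt M}\sum_{i\ge1}c_i-p_*\beta\,r_t(x_*).
\]
By Cauchy--Schwarz, $p_*\beta|r_t(x_*)|\le\sqrt2\|\mathbf c\|$. Since $16M\le\beta^{-2}$,
\[
\|r_t\|_\cS^2=p_*r_t(x_*)^2+16M\sum_{i\ge1}c_i^2\le5\|\mathbf c\|^2/\beta^2 .
\]
Whenever $|\theta_t|\le1/(4C_0)$, \eqref{eq:kashin} therefore gives
\begin{equation}\label{eq:PL}
|\mathcal G_t|\ge|\mathcal G_t|_1\ge|z|_1-|\theta_t|\,|z|\ge\tfrac14\|\mathbf c\|\ge\tfrac\beta9\|r_t\|_\cS .
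\end{equation}

\paragraph{Convergence.} We use the path-length argument of \cite{OS}. While \eqref{eq:PL} holds, \eqref{eq:descent} gives
\[
\|r_t\|_\cS-\|r_{t+1}\|_\cS\ge\frac{\alpha|\mathcal G_t|^2}{2\|r_t\|_\cS}\ge\frac\beta{18}|\theta_{t+1}-\theta_t| .
\]
(If $\|r_t\|_\cS=0$, the iterates stop moving.) Since $\|r_0\|_\cS\le b+|\theta_0|\le2b$, induction gives $|\theta_t|\le b+36b/\beta\le37b/\beta<1/(4C_0)$ for all $t$. So \eqref{eq:PL} holds at every step. As $\beta^2\tau\ge625$, \eqref{eq:descent} yields
\[
\|r_T\|_\cS^2\le4b^2e^{-\beta^2\tau/81}\le b^2/100 .
\]

\paragraph{The error.} Since $p_*\ge\frac12$, we have $|r_T(x_*)|\le b/5$, and so $\langle\one,\sin\theta_T\rangle\ge4b/(5\beta)$. Conditionally on $x\ne x_*$, the mean residual is $\langle\one,\sin\theta_T\rangle/(4\sqrt M)$. Hence
\[
\E_\cD|r_T|\ge\frac b{10\beta\sqrt M},\qquad\E_\cS|r_T|\le\frac b{10}\le\frac b{40\beta\sqrt M}.
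\]
Finally, $\tau'\ge\min\{\tau,\delta^{-2}\}$ gives $b/\beta\ge c\min\{\delta\sqrt\tau,1\}$. Therefore
\[
\gen(\theta_T)\ge c\min\{\delta\sqrt{\tau/M},\ 1/\sqrt M\},
\]
which gives the second summand of \eqref{eq:low}. This completes the proof of Theorem~\ref{th:low}. \qed

\end{document}
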